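# A short proof that the Sobolev norm of a copula measures mutual complete dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ and $Y$ be continuous random variables with copula $C$. Siburg and Stoimenov proved that the Sobolev norm satisfies $2/3\le\|C\|^2\le1$, that the two ends characterize independence and mutual complete dependence, and that complete dependence in one direction forces $\|C\|^2\ge 5/6$. We give a short, self-contained proof of this theorem, including the sharpness of all bounds.

Each half of $\|C\|^2$ is written as the mean of a random variable lying below two others, one a function of $X$ and one a function of $Y$, both of mean $1/2$. If the upper bound is attained, the three coincide, and this equation is the required functional relationship. The proof uses neither the $*$-product nor any theory of conditional distributions.

*Key words:* Copula, Sobolev norm, Mutual complete dependence, Measure of dependence

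*2020 MSC:* primary 62H20; secondary 62H05.

## 1 Introduction

Consider real random variables $X$ and $Y$ on one probability space. Following Lancaster [8], we call $Y$ *completely dependent* on $X$ when some Borel function $f$ satisfies
$$\mathbb P(Y=f(X))=1 .$$
When this holds in both directions, the variables are *mutually completely dependent* (m.c.d.).

Suppose that $X$ and $Y$ are continuous, that is, have continuous distribution functions, and let $C$ be their copula. Write $I=[0,1]$, and $\lambda$ for Lebesgue measure on $I^2$. Siburg and Stoimenov [12, Theorem 9] showed that
$$\|C\|^2=\int_{I^2}|\nabla C|^2\,d\lambda \tag{1}$$
takes its least value $2/3$ exactly at independence and its greatest value $1$ exactly at mutual complete dependence. They also showed that it is at least $5/6$ if one variable is completely dependent on the other.

The difficulty is to produce the function $f$ from the value of an integral. In [12] this step is imported from Darsow, Nguyen and Olsen [3], who proved that $Y$ is completely dependent on $X$ if and only if $\partial_1C\in\{0,1\}$ a.e. The same step arises for the one-sided measures of Trutschnig [13] and of Dette, Siburg and Stoimenov [4]. The latter is the continuous case of Chatterjee's coefficient [2], and its symmetrization is $3\|C\|^2-2$; see [11]. Further proofs are therefore available, for instance in [1, 2, 5, 14]. Those known to us first establish a degeneracy, such as conditional probabilities with values in $\{0,1\}$, and need a second argument to extract $f$ from it.

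We replace both stages by one estimate. Let $U$ and $V$ be the probability integral transforms of $X$ and $Y$. The random variable
$$W=\int_V^1\partial_1C(U,v)\,dv$$
has mean $\int_{I^2}(\partial_1C)^2\,d\lambda$. Because $0\le\partial_1C\le1$, we have
$$W\le 1-V\qquad\text{and}\qquad W\le\int_0^1\partial_1C(U,v)\,dv ,$$
and both right-hand sides have mean $1/2$. So $\mathbb EW\le1/2$, and equality forces the two right-hand sides to agree almost surely. This expresses $V$ as a function of $U$.

Section 2 proves the three textbook facts that we need. The estimate above is carried out in Section 3, and the theorem is deduced in Section 4. Section 5 gives an example and compares the argument with earlier ones.

## 2 Basic properties of copulas

Let $F$ and $G$ be the continuous distribution functions of $X$ and $Y$. Then $U=F(X)$ and $V=G(Y)$ are uniformly distributed on $I$.

**Definition 1** *The copula of $X$ and $Y$ is the function $C(u,v)=\mathbb P(U\le u,\,V\le v)$ on $I^2$.*

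This is the copula given by Sklar's theorem [9]. It is continuous, and $C(1,v)=v$. The copula of $Y$ and $X$ is $C^\top(u,v)=C(v,u)$. The variables $U$ and $V$ are independent precisely when $C$ equals $\Pi(u,v)=uv$.

**Proposition 2**

*(i) Almost surely, $X$ is a Borel function of $U$, and $Y$ of $V$. Hence independence, and complete dependence in either direction, hold for $(X,Y)$ if and only if they hold for $(U,V)$.*

*(ii) The derivative $\partial_1C$ has a Borel version with values in $I$ such that*
$$C(u,v)=\int_0^u\partial_1C(s,v)\,ds\qquad\text{for all }u,v\in I. \tag{2}$$

*(iii) For every $v\in I$ and every bounded Borel function $\varphi$ on $I$,*
$$\mathbb E\big[\varphi(U)\,\mathbf 1_{\{V\le v\}}\big]=\int_0^1\varphi(u)\,\partial_1C(u,v)\,du. \tag{3}$$

**PROOF.** (i) Put $Q(t)=\inf\{x:F(x)\ge t\}$ for $0<t<1$. If $0<F(x)<1$ and $Q(F(x))\ne x$, then $F$ is constant on the nondegenerate interval $[Q(F(x)),x]$, so $F(x)\in F(\mathbb Q)$. Since $U$ a.s. avoids the countable set $F(\mathbb Q)\cup\{0,1\}$, we get $X=Q(U)$ a.s. The same applies to $Y$.

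(ii) For $u\le u'$ we have $0\le C(u',v)-C(u,v)\le u'-u$. Take as the version the upper limit of the right difference quotients with steps $1/n$, and the value $0$ at $u=1$. Then (2) is the fundamental theorem of calculus for Lipschitz functions.

(iii) By (2), the measures $B\mapsto\mathbb P(U\in B,\,V\le v)$ and $B\mapsto\int_B\partial_1C(u,v)\,du$ have the same distribution function. They are therefore equal, and (3) follows by integrating $\varphi$. □

Setting $u=1$ in (2) gives
$$\int_0^1\partial_1C(u,v)\,du=v,\qquad\int_{I^2}\partial_1C\,d\lambda=\frac12 . \tag{4}$$

## 3 The two halves of the Sobolev norm

Define $N(C)=\int_{I^2}(\partial_1C)^2\,d\lambda$, so that
$$\|C\|^2=N(C)+N(C^\top). \tag{5}$$
Let $r_C:I\to I$ be the Borel function
$$r_C(u)=1-\int_0^1\partial_1C(u,v)\,dv .$$

**Lemma 3** *For continuous $X$ and $Y$ with copula $C$,*
$$\mathbb E\,|V-r_C(U)|\le 1-2N(C). \tag{6}$$

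**PROOF.** Let $W=\int_V^1\partial_1C(U,v)\,dv$. Use (3) with $\varphi=\partial_1C(\cdot,v)$ and integrate over $v$. By Fubini's theorem, $\mathbb EW=N(C)$.

From $\partial_1C\le1$ we get $W\le1-V$, and from $\partial_1C\ge0$ we get $W\le1-r_C(U)$. Hence
$$|V-r_C(U)|\le(1-V-W)+(1-r_C(U)-W).$$
Both $1-V$ and, by (4), $1-r_C(U)$ have mean $1/2$. Taking expectations gives (6). □

**Theorem 4** *For continuous $X$ and $Y$ with copula $C$, we have $1/3\le N(C)\le1/2$. Furthermore:*

*(i) $N(C)=1/3$ if and only if $X$ and $Y$ are independent.*

*(ii) $N(C)=1/2$ if and only if $Y$ is completely dependent on $X$.*

**PROOF.** By Proposition 2 (i) we may argue with $U$ and $V$. Expanding the square and using (4), we find
$$\int_0^1\!\!\int_0^1\big(\partial_1C(u,v)-v\big)^2\,du\,dv=N(C)-\frac13 . \tag{7}$$
So $N(C)\ge1/3$, with equality exactly when $\partial_1C(u,v)=v$ a.e. By (2) and the continuity of $C$, this means $C=\Pi$.

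Lemma 3 shows that $N(C)\le1/2$, and that equality implies $V=r_C(U)$ a.s. Conversely, if $V=f(U)$ a.s., then $C(u,v)=\int_0^u\mathbf 1_{\{f(s)\le v\}}\,ds$. Thus $\partial_1C(u,v)=\mathbf 1_{\{f(u)\le v\}}$ a.e. This function equals its square, so $N(C)=1/2$ by (4). □

## 4 The Sobolev norm as a measure of dependence

We can now prove the theorem of Siburg and Stoimenov.

**Theorem 5** *If $X$ and $Y$ are continuous random variables with copula $C$, then $2/3\le\|C\|^2\le1$, and:*

*(i) $\|C\|^2=2/3$ exactly when $X$ and $Y$ are independent.*

*(ii) $5/6<\|C\|^2\le1$ whenever one of the variables is completely dependent on the other.*

*(iii) $\|C\|^2=1$ exactly when $X$ and $Y$ are m.c.d.*

*All bounds are sharp: $2/3$ and $1$ are attained, and $5/6$ is the infimum of $\|C\|^2$ over the pairs in (ii).*

**PROOF.** Apply Theorem 4 to $(X,Y)$ and to $(Y,X)$. Both terms in (5) lie in $[1/3,1/2]$, which gives the range. Both equal $1/3$ exactly under independence, and both equal $1/2$ exactly under mutual complete dependence. This proves (i) and (iii).

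In the situation of (ii), one term equals $1/2$. The variables are then not independent, so the other term exceeds $1/3$.

Independent uniform variables give the value $2/3$. For the remaining bounds, take $X$ uniform on $I$ and $Y=nX-\lfloor nX\rfloor$ with an integer $n\ge1$. Then $Y$ is uniform and completely dependent on $X$. Writing $u=(j+t)/n$ with $j\in\{0,\dots,n-1\}$ and $t\in I$, we obtain for their copula
$$C_n(u,v)=\frac{jv+\min(t,v)}{n},\qquad \partial_2C_n(u,v)-u=\frac{\mathbf 1_{\{v<t\}}-t}{n}\quad\text{a.e.}$$
By (7), applied to $C_n^\top$,
$$\|C_n\|^2=\frac12+\frac13+\frac1{n^2}\int_0^1t(1-t)\,dt=\frac56+\frac1{6n^2}.$$
This equals $1$ for $n=1$ and tends to $5/6$. □

In particular, the measure $\omega(X,Y)=(3\|C\|^2-2)^{1/2}$ of [12] is $0$ exactly at independence and $1$ exactly at mutual complete dependence. The criterion from [3] now comes out as a consequence, together with a stable form of (iii).

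**Corollary 6** *Let $X$ and $Y$ be continuous with copula $C$.*

*(i) $Y$ is completely dependent on $X$ if and only if $\partial_1C\in\{0,1\}$ a.e.*

*(ii) $\mathbb E|V-r_C(U)|+\mathbb E|U-r_{C^\top}(V)|\le2\,(1-\|C\|^2)$.*

**PROOF.** By (4), $1/2-N(C)=\int_{I^2}\partial_1C\,(1-\partial_1C)\,d\lambda$, so (i) follows from Theorem 4 (ii). For (ii), add the inequalities (6) for $C$ and $C^\top$. □

**Remark 7** In [12], mutual complete dependence is also described by a single Borel bijection $f$ of $\mathbb R$ with $Y=f(X)$ a.s. The equivalence of the two descriptions does not involve the norm. It rests on two classical facts [7, Sections 13 and 15]: injective Borel maps between Borel subsets of Polish spaces send Borel sets to Borel sets, and any two uncountable such subsets are Borel isomorphic.

By the first fact, a Borel bijection has a Borel inverse, which gives one direction. Conversely, let $Y=f(X)$ and $X=g(Y)$ a.s. Then $f$ is injective on $A=\{x:g(f(x))=x\}$, which has full measure for the law of $X$ and is therefore uncountable. Being Borel isomorphic to $I^2$, the set $A$ splits into uncountably many uncountable Borel sets, and one of them, say $Z$, is null. Both $A'=A\setminus Z$ and $f(A')$ are Borel sets with uncountable complements. Redefining $f$ off $A'$ as a Borel isomorphism between these complements gives the bijection.

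## 5 Examples and comparisons

Our example shows that the estimate behind the proof has the best constant.

**Example 8** Let $C(u,v)=\frac12\min(u,v)+\frac12\max(u+v-1,0)$. Then $\partial_1C$ takes the values $0$, $1/2$, $1$ on sets of area $1/4$, $1/2$, $1/4$, so $N(C)=3/8$. Moreover $r_C\equiv1/2$, and both sides of (6) equal $1/4$. Since $C=C^\top$, equality also holds in Corollary 6 (ii).

Several ingredients above are not new.

- The completed square (7) appears in [12].
- Formula (3) is the elementary content of the interpretation of $\partial_1C$ as a conditional probability [3, 9].
- The function $r_C$ is the regression function of $V$ on $U$; see, e.g., [6].
- The sawtooth pairs in Theorem 5 are a standard example. We need them because the preprint [12] checks the sharpness of $5/6$ with the product copula, which does not belong to a completely dependent pair.

What differs from earlier proofs is the passage from $N(C)=1/2$ to $V=f(U)$.

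*Proofs through the values $0$ and $1$.* The proof in [12] quotes [3] for this passage. Ruankong, Santiwipanont and Sumetkijakan [10, Section 3] use the monotonicity of $\partial_1C(u,\cdot)$ to locate its jump, prove that the location is measurable in $u$, and then identify the measure induced by $C$. Chatterjee [2] and Azadkia and Chatterjee [1], who allow arbitrary distributions, work with the interval on which the conditional distribution function passes from $0$ to $1$. Lemma 3 needs no monotonicity in $v$, no exceptional sets and no analysis of a jump.

*The variance decomposition.* The shortest earlier argument we know is that of Yin [14, Proposition 2.2]. It uses the law of total variance and a second computation with conditional expectations to show that the indicators $\mathbf 1_{\{Y\le t\}}$ are a.s. functions of $X$. The conclusion that $Y$ itself is such a function is then stated without proof. Supplying it takes a further step that assembles $Y$ from these indicators, and a copula statement also requires (3). In our proof, (3) and two pointwise bounds give the inequality, its equality case and the formula for $f$ together.

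*Conditionally independent copies.* Fuchs [5] constructs by disintegration a second copy $V'$ of $V$, conditionally independent given $U$. His representation amounts to $N(C)=\mathbb E\min(1-V,1-V')$. Our $W$ is the conditional mean of this minimum given $(U,V)$, and (6) can also be obtained from his formula by Jensen's inequality. We therefore claim no novelty for (6) as an inequality. The gain is that $W$ can be written down directly, so that neither $V'$ nor a conditional law has to be constructed.

**Remark 9** The same comparison settles the equality case for Chatterjee's coefficient without any continuity assumption. Let $Y$ be nonconstant, with law $\mu$ and distribution function $G$. Let $p(x,t)=\mathbb P(Y\ge t\mid X=x)$ come from a regular conditional distribution. The coefficient is
$$\xi=\frac{\int\operatorname{Var}p(X,t)\,d\mu(t)}{\int\operatorname{Var}\mathbf 1_{\{Y\ge t\}}\,d\mu(t)} .$$
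Put
$$W=\int\mathbf 1_{\{Y\ge t\}}\,p(X,t)\,d\mu(t),\qquad q(X)=\int p(X,t)\,d\mu(t).$$
Then $W\le G(Y)$, $W\le q(X)$ and $\mathbb Eq(X)=\mathbb EG(Y)$. The denominator of $\xi$ exceeds its numerator by $\mathbb EG(Y)-\mathbb EW$. Hence $\xi=1$ forces $G(Y)=W=q(X)$ a.s.

Finally, $y=\inf\{z:G(z)\ge G(y)\}$ outside the countably many $\mu$-null intervals $\{y>a:G(y)=G(a)\}$, $a\in\mathbb Q$. So $Y$ is a.s. a Borel function of $G(Y)$, and therefore of $X$.
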